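# Same Predictor, Almost the Whole Pool: The Sharp Label Cost of LoRA Refactorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two factorizations of one low-rank adaptation (LoRA) update can need very different numbers of labels under the same posterior-variance rule, even when both estimate uncertainty accurately. This was known for risk targets in $[7/8,29/32]$, with a cost ratio above $N/16$ on $N$ candidates. We extend the separation to every target and prove matching upper bounds. Balanced factors can reach risk $\tau$ with $O(1/\tau)$ labels, the best possible order, while equivalent factors need nearly a fraction $x_*(\tau)$ of the pool. Here $x_*(\tau)=\frac12-\tau+\sqrt{\frac14+\tau^2}$ for $\tau\le2/3$, and $x_*(\tau)=2(1-\tau)$ otherwise. This fraction is exact and tends to one for small targets. The separation occurs for every rank and every nonorthogonal refactorization, with one history label, arbitrarily small covariance error and arbitrarily small information deficit at all budgets. The worst-case cost ratio is $\Theta(\min\{\tau,1-\tau\}N)$, and its maximum over targets is $(1/4+o(1))N$.

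## 1 Introduction

A LoRA update $BA$ (Hu et al., 2022) can be stored equally well as $(BQ)(Q^{-1}A)$. A selector built from factor gradients can tell these representations apart. How many labels can that choice cost when both selectors have almost the correct covariance?

Anonymous (2027, Theorem 2) showed that the cost ratio is unbounded. In their rank-one Gaussian task, balanced acquisition reaches each target in $[7/8,29/32]$ with one new label. The refactorized selector needs more than $N/8$, although its covariance is accurate and its batches are almost maximally informative. These targets leave at least seven eighths of the prior variance unexplained, and the advantage comes from a single purchase. The result does not say whether accurate selectors can keep disagreeing down to small risk, or how large the disagreement can be.

We settle both questions under the same selector, noise model and risk. Theorem 1 separates the costs on any target interval $[a,b]\subset(0,1)$. At risk $0.01$, for example, one representation can need a number of labels independent of $N$ while the other needs 99% of the pool. With $a$ near zero and $b$ near one, the risk gap at a common budget approaches one, compared with the earlier $1/16$. Theorem 2 shows that the pool fraction cannot be increased for any $a$ and $b$. Theorem 3 gives the order of the worst-case ratio at every target and its exact maximum.

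## 2 Equivalence and Label Cost

We use the setting of Anonymous (2027), restated here in full.

### 2.1 From factor gradients to purchases

The rank-$r$ model is $f_{B,A}(X)=\langle BA,X\rangle_F$, with factor gradients $(XA^\top,B^\top X)$. There is one history input $X_0$ and a pool of distinct candidates $X_1,\dots,X_N$. The frozen checkpoint is balanced: $B^\top B=AA^\top$.

Let $\Sigma$ be the Gram of the unit-normalized gradients at $(B,A)$. Let $\widetilde\Sigma$ be the corresponding Gram at $(BQ,Q^{-1}A)$, where $Q\in GL(r)$. For a candidate set $S$, put $S_0=S\cup\{0\}$ and let $C_S$ be the pool block of
$$\Sigma-\Sigma_{:,S_0}(I+\Sigma_{S_0S_0})^{-1}\Sigma_{S_0,:}.$$
Write $v_i(S)=(C_S)_{ii}$. Tildes denote the same quantities computed from $\widetilde\Sigma$.

*Balanced acquisition* repeatedly purchases an unselected candidate maximizing $v_i(S)$. *Raw acquisition* maximizes $\widetilde v_i(S)$. All results hold for every tie order.

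### 2.2 Gaussian tasks and accurate selectors

In a *task*, a random teacher of rank at most $r$ has latent means $(\mu_0,\dots,\mu_N)\sim\mathcal N(0,\Sigma)$. Labels add independent unit Gaussian noise. Both arms predict with the Bayes learner. Conditional on history, the risk and teacher information of $S$ are
$$R(S)=\frac1N\operatorname{tr}C_S,\qquad \mathcal I(S)=\frac12\log\det(I+\Sigma_{S_0S_0})-\frac12\log2 .$$

For a target $\tau$ attained by the full pool, let $n_{\rm bal}(\tau)$ and $n_{\rm raw}(\tau)$ count the purchases needed to reach $R\le\tau$. The cost ratio includes the history label:
$$\rho(\tau)=\frac{1+n_{\rm raw}(\tau)}{1+n_{\rm bal}(\tau)}.$$

A task has *covariance error at most $\delta$* if
$$(1-\delta)C_S\preceq\widetilde C_S\preceq(1+\delta)C_S\qquad\text{for every }S.$$
It has *information deficit at most $\eta$* if every raw prefix has true information within $\eta$ nats of the best set of its size.

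## 3 How Much Factorization Can Cost

Suppose all candidates have variance $u$, and a fraction $x$ receive labels that inform only themselves. The remaining risk is
$$\varphi(x,u)=(1-x)u+\frac{xu}{1+u}=u-\frac{xu^2}{1+u}.$$
For $0<a<1$, define $\Phi(x,a)=\varphi(x,\min\{1,a/x\})$. As $x$ runs over $(0,1]$, this decreases continuously and strictly from $1$ to $a/(1+a)$. For $a\le b<1$, the equation $\Phi(x,a)=b$ therefore has a unique root,
$$x_*(a,b)=\begin{cases}2(1-b),&b\ge1-a/2,\\[4pt] \dfrac{a}{2b}\Big(1-a-b+\sqrt{(1-a-b)^2+4b}\Big),&b<1-a/2.\end{cases}$$
The fraction in the abstract is $x_*(\tau)=x_*(\tau,\tau)$.

### 3.1 The cost gap at every target

**Theorem 1 (accurate covariance, maximal label cost).** Let $0<\varepsilon\le1/2$, $0<a\le b\le1-\varepsilon$ and $0<\delta,\eta<1$. Fix any rank $r$ and any nonorthogonal $Q\in GL(r)$. For all $N\ge N_0(\varepsilon,a,b)$, there is a task with the following properties.

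1. Its covariance error is at most $\delta$, and $C_S\succeq2^{-17}\varepsilon^4a\,I$ for every $S$.
2. Its information deficit is at most $\eta$. Every raw prefix maximizes $\widetilde{\mathcal I}$ exactly among sets of its size.
3. Simultaneously for all $\tau\in[a,b]$,
$$n_{\rm bal}(\tau)\le\frac{2^{22}}{\varepsilon^5a},\qquad n_{\rm raw}(\tau)>(1-\varepsilon)\,x_*(a,b)\,N .$$

Appendix A.2 contains the proof. The dependence on $a$ is optimal. Every task satisfies $R(S)\ge1/(|S|+2)$, so reaching risk $a$ takes at least $1/a-2$ purchases. Risk $a$ also rules out a covariance floor larger than $a$. The condition on $Q$ is necessary because orthogonal refactorizations preserve the Gram.

**Why the paths stay apart.** Balanced acquisition must repeatedly select inputs that reveal a shared coefficient. Raw acquisition must rank the same inputs below private ones whose variance may be tiny. A small covariance error cannot create this difference directly, so we use it to change earlier purchases.

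The construction has $O(1/a)$ blocks, each containing a *key*, several *gates*, several *screens* and a *probe*. Keys and gates start almost tied. Balanced acquisition buys the keys, which lower the gates' scores. It then buys the probes, which together reveal the shared coefficient.

Raw acquisition buys the gates and then the screens. These labels explain away the probes' excess variance while revealing nothing about the shared coefficient. The probes fall below a large family of private *decoys*, all of which raw buys first. The variances are arranged so that this expensive order maximizes $\widetilde{\mathcal I}$ at every budget.

**Either representation can lose.** The two Grams can be exchanged in the construction, which exchanges the bounds in part 3. Balanced acquisition then has the true covariance and exactly optimal information at all budgets, yet needs linearly many labels. In both versions, the cost bounds tolerate score errors below a positive threshold independent of $N$ (Appendix A.2).

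### 3.2 The pool fraction is exact

The converse needs only one of the two accuracy conditions.

**Theorem 2 (risk after a fraction of the pool).** In any task, suppose some $k$ candidates achieve risk at most $a$. Let $T$ consist of the first $q=xN\ge1$ raw purchases. Put $e=2\delta$ if the covariance error is at most $\delta$, or $e=4\eta$ if the information deficit is at most $\eta$. Then
$$R(T)\le\Phi(x,a)+e+\frac{2k}{q}.$$
In particular, for fixed $a\le b<1$, if $N\to\infty$, $k=o(N)$ and $e\to0$, then
$$n_{\rm raw}(b)\le(x_*(a,b)+o(1))N.$$

**Why the frontier has this form.** The $k$ useful labels leave total variance at most $aN$. On the $xN$ raw purchases, this averages at most $u=\min\{1,a/x\}$. Since $k$ labels carry little information, a typical raw purchase had variance at most about $u$ when selected. The unselected candidates have no more than that, while the selected ones have fallen to at most about $u/(1+u)$ on average. Appendix A.3 gives the finite bounds.

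### 3.3 The worst-case ratio

Fix a nonorthogonal $Q$. Call a sequence of tasks *accurate* if $N\to\infty$ while covariance error and information deficit tend to zero. Let $\Gamma(\tau)$ be the supremum of $\limsup\rho(\tau)/N$ over accurate sequences in which $\tau$ is attainable.

**Theorem 3 (sharp cost ratio).** There is an absolute constant $c_0>0$ such that, for all $\tau\in(0,1)$,
$$c_0\min\{\tau,1-\tau\}\le\Gamma(\tau)\le\min\{\tau,\,1-\tau,\,1/4\}.$$
For $\tau\ge3/4$, $\Gamma(\tau)=1-\tau$. Thus $\max_\tau\Gamma(\tau)=1/4$. The bound $1/4$ also holds when the target varies along the sequence.

At small targets, even two arbitrary selection orders have ratio $O(\tau N)$: one needs at least $1/\tau-2$ purchases, and the other at most $N$. An arbitrarily small refactorization already achieves this order. The proof is in Appendix A.4.

## 4 Related Work

**Factorization and acquisition.** The problem, the accuracy conditions and the first separations are due to Anonymous (2027), whose selector is a variant of ActiveDPO (Lin et al., 2026). Their Theorem 1 gives a ratio of order $\sqrt N$ at risk $1/2$ without accurate covariance. Their Theorem 2 is the result strengthened here. We reuse their embedding of Gaussian models in LoRA, their use of a history label to break a tie, and their variational argument for conditioning. Our lower bound for $\tau\ge3/4$ is their two-family example with different parameters. The six-family construction and the matching converses are new. Kim (2026) studies other ways in which gradient measurements depend on the factorization.

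**Greedy pivoting.** Without observation noise, the variance rule is greedy pivoted Cholesky. Chen et al. (2025, Appendix C) show that it can need linearly many pivots, using independent coordinates that compete with correlated blocks. Our decoys and shared group follow that pattern. Here, in addition, a second greedy path must be efficient, and the slow path must be globally near-optimal for information.

**Information and prediction.** Bickford Smith et al. (2023) emphasize that information about parameters can have little predictive value. Chamon & Ribeiro (2017) and Mussmann (2026) analyze greedy minimization of risk itself, which is a different selector. Our converse uses the standard relation between sequential variances and information gain (Srinivas et al., 2010). Its exchange step is related to the classical connection between determinant-optimal designs and maximum variance (Kiefer & Wolfowitz, 1960).

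## 5 Discussion

These are worst-case results for Gaussian tasks, and they do not predict typical effects in neural fine-tuning. As in the earlier construction, the layer width grows with $N$. The constants in Theorem 1 are not optimized, and the score tolerance shrinks with $\delta$ and $\eta$. The pool fraction is exact at all targets, but the leading constant of the cost ratio remains undetermined below $\tau=3/4$.

## 6 Conclusion

The label cost of refactorization persists at every level of prediction accuracy. One representation can learn with an optimal order of labels while an equivalent one labels almost the whole pool. Accurate covariance and near-optimal information limit this loss to the fraction $x_*$, and that limit is sharp.

## References

Anonymous. Same predictor, different learners: How LoRA factorization changes active learning. Submission to *ICLR*, 2027.

F. Bickford Smith, A. Kirsch, S. Farquhar, Y. Gal, A. Foster, and T. Rainforth. Prediction-oriented Bayesian active learning. In *AISTATS*, 2023.

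L. F. O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. In *NeurIPS*, 2017.

Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 78(5):995–1041, 2025.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

B. J. Kim. Same function, different gradients: Evaluating gradient reliability under reparameterization. arXiv:2611.02052, 2026.

X. Lin, A. Verma, Z. Dai, D. Rus, S.-K. Ng, and B. K. H. Low. ActiveDPO: Active direct preference optimization for sample-efficient alignment. In *ICLR*, 2026.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

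N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

## A Proofs

**Reading guide.** Appendix A.1 reduces the constructions to pairs of nearby covariances. Appendices A.2–A.4 prove Theorems 1–3.

We use four facts about Gaussian conditioning. Put $\iota(v)=\frac12\log(1+v)$.

- **(G1)** Conditioning decreases variances. A conditional variance is at most the mean squared error of any estimator based on the observations.
- **(G2)** For $i\notin S$, $\mathcal I(S\cup\{i\})-\mathcal I(S)=\iota(v_i(S))$. The variance rule is therefore greedy for information.
- **(G3)** A candidate's own label changes its variance from $v$ to $v/(1+v)$.
- **(G4)** Observing $n$ inputs whose current variances are at most $v$ divides any variance by at most $1+nv$.

For (G4), whiten the current posterior. The new precision is the identity plus $n$ rank-one matrices of norm at most $v$. Applying this to the prior gives $R(S)\ge1/(|S|+2)$.

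### A.1 Realizing nearby covariances

Since $Q$ is not orthogonal, there are a unit vector $t\in\mathbb R^r$ and a positive $c\ne1$ with $QQ^\top t=c^2t$. Put $\kappa=(c^4-1)/(c^4+1)\ne0$.

**Lemma 1 (realization).** Let $\Sigma,\widetilde\Sigma\succ0$ have unit diagonals and satisfy $-|\kappa|\Sigma\preceq\widetilde\Sigma-\Sigma\preceq|\kappa|\Sigma$. Then they are the balanced and raw Grams of a task.

*Proof.* The matrices
$$P=\tfrac12\big(\Sigma-\kappa^{-1}(\widetilde\Sigma-\Sigma)\big),\qquad P'=\tfrac12\big(\Sigma+\kappa^{-1}(\widetilde\Sigma-\Sigma)\big)$$
are positive semidefinite with diagonal $1/2$. Take $B,A^\top\in\mathbb R^{(N+1+r)\times r}$ with orthonormal columns. Choose vectors $y_i\perp\operatorname{col}(B)$ with Gram $P$ and $y_i'\perp\operatorname{row}(A)$ with Gram $P'$. Set
$$X_i=y_it^\top A+Bt\,y_i'^\top .$$

Let $\beta,\beta'$ be independent standard Gaussians on those two orthogonal complements. The teacher $(B+\beta t^\top)(A+t\beta'^\top)$ has latent means $y_i^\top\beta+y_i'^\top\beta'$. Their covariance is $P+P'=\Sigma$. The inputs are distinct because $\Sigma\succ0$.

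The balanced gradients $(y_it^\top,\,t\,y_i'^\top)$ also have Gram $\Sigma$. The raw gradients are $(y_i(Q^{-1}t)^\top,\,(Q^\top t)y_i'^\top)$, with Gram $c^{-2}P+c^2P'$. Normalization turns this into $(1-\kappa)P+(1+\kappa)P'=\widetilde\Sigma$. ∎

Our latent means will be linear in independent standard Gaussian coefficients, with history mean $\mu_0=h$. To *tilt* a coefficient $z\ne h$ by $\zeta$ is to replace it with $\sqrt{1-\zeta^2}\,z+\zeta h$.

**Lemma 2 (small tilts).** Given $m,\delta,\eta,Q$, there is $\zeta_0>0$, independent of $N$, with the following property. Suppose $\Sigma,\widetilde\Sigma\succ0$ have unit diagonals and arise from one linear model, each by tilting some of the same $m$ coefficients by at most $\zeta_0$. Then they are the Grams of a task with covariance error at most $\delta$. Any set maximizing $\widetilde{\mathcal I}$ at its size has $\mathcal I$ within $\eta$ of the optimum.

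*Proof.* Write $\Sigma=VDD^\top V^\top$ and $\widetilde\Sigma=V\widetilde D\widetilde D^\top V^\top$, where $V$ is the untilted coefficient matrix. Both $D$ and $\widetilde D$ are within $\zeta_0\sqrt{2m}$ of the identity in operator norm. They equal the identity outside a common block of size $m+1$, so $\operatorname{rank}(\Sigma-\widetilde\Sigma)\le m+1$.

Choose $0<\delta_0\le\min\{\delta,|\kappa|\}$ with $-(m+1)\log(1-\delta_0)\le\eta$. For $\zeta_0$ small in terms of $m$ and $\delta_0$,
$$(1-\delta_0)\Sigma\preceq\widetilde\Sigma\preceq(1+\delta_0)\Sigma .$$
Lemma 1 applies. For $y$ supported on the pool,
$$y^\top C_Sy=\min_{\operatorname{supp}(w)\subseteq S_0}\big\{(y-w)^\top\Sigma(y-w)+\|w\|^2\big\},$$
so the same relative bounds hold for $\widetilde C_S$ and $C_S$.

The eigenvalues of $I+\widetilde\Sigma_{S_0S_0}$ relative to $I+\Sigma_{S_0S_0}$ lie in $[1-\delta_0,1+\delta_0]$. At most $m+1$ of them differ from one. Hence $|\widetilde{\mathcal I}(S)-\mathcal I(S)|\le\eta/2$ for every $S$, which proves the last claim. ∎

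### A.2 Proof of Theorem 1: maximal label cost

**Parameters.** Write $x_*=x_*(a,b)$ and put
$$x=(1-\varepsilon)x_*,\qquad u_*=\min\{1,a/x_*\},\qquad u=\min\{u_*,1-\varepsilon^2/4\},\qquad s=1-u .$$
Since $\varphi(x_*,u_*)=b$, we have $\varphi(x,u_*)=b+\varepsilon(u_*-b)>b$. If $u<u_*$, then $u_*-b\ge\varepsilon/2$ and $u_*-u\le\varepsilon^2/4$. The function $\varphi$ is 1-Lipschitz in $u$. In either case,
$$\varphi(x,u)>b,\qquad xu\le(1-\varepsilon)a,\qquad u>a,\qquad s\ge\varepsilon^2/4. \tag{1}$$

Set
$$\gamma=2^{-16}\varepsilon^4,\quad \theta=s/32,\quad \sigma=\gamma a,\quad d=u(1+4\gamma),\quad \lambda=s-\gamma(1+2u).$$
Let $L$ and $k$ be the smallest even integers at least $128/s$ and $16/(\gamma\varepsilon a)$, respectively. Let $M=\lceil2k/\theta\rceil$. From $\gamma\le s^2/4096$ and $L\le130/s$, we obtain
$$\lambda,\ 1-d\in[s/2,s],\qquad \frac{s}{8L}\ge2\gamma,\qquad \frac4k\le\frac{\gamma u}{2}. \tag{2}$$

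**Construction.** Take independent standard Gaussians $h$, $\alpha$ and $e_{i\ell}$, for $i\le k$ and $\ell\le L$. Define
$$\xi_i=\frac1{\sqrt L}\sum_\ell e_{i\ell},\qquad \chi_i=\frac1{\sqrt L}\sum_\ell(-1)^\ell e_{i\ell},\qquad g_i=\sqrt s\,h+(-1)^i\sqrt u\,\alpha .$$
The $\xi_i$ and $\chi_i$ are mutually independent. The history mean is $h$. In the table, $i$ indexes blocks, and each candidate has its own independent standard Gaussian $z$.

| Family | Size | Latent mean |
|---|---|---|
| $E_1$: gates | $L$ per block | $(e_{i\ell}+z)/\sqrt2$ |
| $E_2$: screens | $M$ per block | $\sqrt\theta\,(\xi_i+h)+\sqrt{1-2\theta}\,z$ |
| $E_3$: keys | one per block | $\sqrt{s/2}\,\chi_i+\sqrt{1-s/2}\,z$ |
| $E_4$: decoys | $\lceil xN\rceil$ | $\sqrt{1-d}\,h+\sqrt d\,z$ |
| $E_5$: probes | one per block | $\sqrt\lambda\,\xi_i+\sqrt\gamma\,g_i+\sqrt{u(1+2\gamma)}\,z$ |
| $E_6$: shared group | all remaining | $\sqrt{1-\sigma}\,g_2+\sqrt\sigma\,z$ |

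Each mean has variance one. The blocks contain $m=k(L+M+2)$ candidates, independently of $N$.

Obtain $\Sigma$ by tilting every gate's $z$ by $\zeta$. Obtain $\widetilde\Sigma$ by tilting every key's $z$ instead. Neither family otherwise contains $h$, so variances remain one. The private coefficients make both matrices positive definite. Choose $0<\zeta\le\min\{\sqrt\gamma,\zeta_0\}$. Lemma 2 then supplies the task and its covariance accuracy.

Every private component has variance at least $\sigma$, so $C_\varnothing\succeq\sigma I$. Distinct labels add at most $I$ to the pool precision. Thus $C_S\succeq\sigma I/(1+\sigma)\succeq\sigma I/2$, proving part 1.

All variances below are conditional on history, which leaves $h$ with variance $1/2$. Before any purchase, they are as follows.

| Family | Variance |
|---|---|
| Untilted gates or keys | $1$ |
| Tilted gates or keys | at most $1-\zeta^2/4$ |
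| Probes | $1-\gamma s/2$ |
| Screens | $1-s/64$ |
| Decoys and shared group | at most $1-s/4$ |

**The balanced path.** Under $\Sigma$, the keys are independent and are the only candidates with variance one. They are purchased first.

A gate has squared covariance $s/(4L)$ with its block's key. By (2), its variance is now at most $1-s/(8L)\le1-2\gamma$. Screens, decoys and the shared group also have variance at most $1-2\gamma$.

For an unpurchased probe, $\xi_i$ and its own $z$ are independent of history, the keys and all other probes. Its variance remains at least $\lambda+u(1+2\gamma)=1-\gamma$. The next $k$ purchases are therefore the probes.

**The balanced risk.** Average the $k/2$ probe labels of either parity and divide by $\sqrt\gamma$. This estimates $g_1$ or $g_2$ with mean squared error at most $4/(\gamma k)\le\varepsilon a/4$. The mean of the two estimates recovers $\sqrt s\,h$ with no larger error.

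By (G1), shared-group variances are at most $\sigma+\varepsilon a/4$. Since $1-d\le s$, decoy variances are at most $d+\varepsilon a/4$. Using (1) and $5\gamma\le\varepsilon/4$,
$$R(E_3\cup E_5)\le xd+\sigma+\frac{\varepsilon a}4+\frac{m+1}N\le\Big(1-\frac\varepsilon2\Big)a+\frac{m+1}N. \tag{3}$$
For large $N$, this gives $n_{\rm bal}(a)\le2k\le2^{22}/(\varepsilon^5a)$. It also shows that the full pool attains every target in $[a,b]$.

**The raw path.** Work now in the Gaussian model with covariance $\widetilde\Sigma$, and put $U_j=E_1\cup\dots\cup E_j$. The gates are independent and are the only candidates with variance one, so they are purchased first.

Given $U_1$, the $\xi_i$ and $\chi_i$ are independent with variance $3/4$, and they remain independent of $h$. Screens then have variance $1-3\theta/4$. All later families have variance at most $1-s/8$.

We will also need a lower bound on a gate's variance given all other labels. Reveal $\xi_i$ and $\chi_i$. The gate labels of block $i$ become independent of all remaining labels. Their covariance is $2I-\Pi/2$, where $\Pi$ projects onto the span of the constant and alternating vectors. Its inverse $I/2+\Pi/6$ has diagonal $1/2+1/(3L)$. Subtracting the label noise shows that the gate's latent variance is at least
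$$\frac1{1/2+1/(3L)}-1\ge1-\frac4{3L}\ge1-\frac\theta3=:f_1 .$$
This exceeds every non-gate variance given $U_1$.

Next condition on $U_2$. The average screen label in block $i$, divided by $\sqrt\theta$, is $Y_i=\xi_i+h+\nu_i$. The errors $\nu_i$ are independent, with variance at most $2/(\theta M)\le1/k$. Let $\bar Y$ be the average over blocks. Then $\bar Y$ estimates $h$, and $Y_i-\bar Y$ estimates $\xi_i$, each with mean squared error at most $2/k$. By (G1), (2) and $(\sqrt\lambda+\sqrt{\gamma s})^2\le2$,
$$\begin{aligned}
\widetilde v_{\rm decoy}(U_2)&\le d+2/k\le u(1+5\gamma),\\
\widetilde v_{\rm probe}(U_2)&\le u(1+3\gamma)+4/k\le u(1+7\gamma/2),\\
\widetilde v_{\rm group}(U_2)&\le u+\sigma+2/k\le u(1+3\gamma/2).
\end{aligned}$$

Until it is purchased, a member of $E_j$ retains its private variance, which is at least the number $f_j$ below. For keys, we use $(1-\zeta^2)(1-s/2)\ge u+s/4$.

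| $j$ | Lower bound $f_j$ | Upper bound for later families given $U_{j-1}$ |
|---|---|---|
| 2 | $1-s/16$ | $1-s/8$ |
| 3 | $u+s/4$ | $u(1+5\gamma)$ |
| 4 | $u(1+4\gamma)$ | $u(1+7\gamma/2)$ |
| 5 | $u(1+2\gamma)$ | $u(1+3\gamma/2)$ |

In each row, the lower bound strictly exceeds the upper bound. Raw acquisition therefore exhausts $E_1,E_2,\dots,E_6$ in this order.

**The raw risk.** Under the true covariance, $\alpha$ is independent of history and all labels in $U_4$. Each shared-group variance is consequently at least $(1-\sigma)u+\sigma\ge u$. Each decoy retains variance at least $d/(1+d)\ge u/(1+u)$, even if $h$ is revealed. By (1),
$$R(U_4)\ge\varphi(x,u)-\frac{m+1}N>b \tag{4}$$
for large $N$. Hence $n_{\rm raw}(b)>|U_4|>xN$. Together with (3), this proves part 3. The required size of $N$ depends only on $\varepsilon,a,b$.

**Optimal information within a family.** Fix $j\ge2$. Let $H(n)$ be the maximum of $\widetilde{\mathcal I}(U_{j-1}\cup S)$ over $n$-element sets $S\subseteq E_j$. We show that every maximizer of size $n<|E_j|$ extends to a maximizer of size $n+1$. By (G2), raw acquisition then attains $H(n)$ at each step.

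For keys, decoys and the shared group, exchangeability makes all sets of a given size equivalent.

For screens, let $n_i$ be the number chosen in block $i$, and put $\omega=\theta/(2-2\theta)$. Their conditional label covariance has determinant
$$(2-2\theta)^{n}\prod_i\Big(1+\tfrac34\omega n_i\Big)\cdot\Big(1+\frac12\sum_i\frac{\omega n_i}{1+\frac34\omega n_i}\Big).$$
Both $\log(1+\frac34\omega n_i)$ and $\omega n_i/(1+\frac34\omega n_i)$ are strictly concave in $n_i$. The maximizers are exactly the allocations whose counts differ by at most one. Each such allocation extends to another.

For probes, condition on $U_4$. The coefficient $\alpha$ is still independent, and the remaining terms are exchangeable across blocks. The label covariance therefore has entries
$$c_1\mathbf 1\{i=i'\}+c_2+\gamma u(-1)^{i+i'},\qquad c_1>0 .$$
A set of $n$ probes whose signs $(-1)^i$ sum to $\Delta$ has determinant
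$$c_1^{\,n-2}\big[(c_1+c_2n)(c_1+\gamma un)-c_2\gamma u\,\Delta^2\big].$$
If $c_2>0$, the maximizers minimize $|\Delta|$. If $c_2<0$, they maximize it. If $c_2=0$, all sets tie. In each case, every maximizer extends.

**Optimal information over the whole pool.** A raw prefix of length $n\le|E_1|$ has information $n\iota(1)$, the largest possible value.

For a budget $|U_{j-1}|+n$ with $j\ge2$ and $0\le n\le|E_j|$, put
$$v^+=\max_{i\notin U_{j-1}}\widetilde v_i(U_{j-1}),\qquad f_6=0.$$
The bounds for the raw path show that every member of $U_{j-1}$ has variance at least $v^+$, even given all other labels. The increments of $H$ lie in $[\iota(f_j),\iota(v^+)]$.

Consider any set $S$ of this budget. Suppose it omits $n_-$ members of $U_{j-1}$, contains $n_0$ members of $E_j$, and contains $n_+$ members of later families. Then $n_0+n_+-n_-=n$. Add the omitted members, and then remove the later ones. By (G2) and the table,
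$$\widetilde{\mathcal I}(S)\le H(n_0)+n_+\iota(f_j)-n_-\iota(v^+).$$
If $n_+\ge n_-$, the right side is at most $H(n_0)+(n-n_0)\iota(f_j)\le H(n)$. Otherwise, it is at most $H(n_0)-(n_0-n)\iota(v^+)\le H(n)$.

Thus every raw prefix maximizes $\widetilde{\mathcal I}$ globally. Lemma 2 gives part 2. ∎

**Reversal and score errors.** Lemma 2 is symmetric in the two covariances. Bounds (3) and (4) hold under either one. Exchanging the covariances therefore exchanges the paths and their cost bounds.

Those bounds use only the order of the families. Every comparison between families has a positive margin independent of $N$. Score errors smaller than half the least margin preserve both cost bounds.

### A.3 Proof of Theorem 2: the matching upper bound

Let $|S|=k$ and $R(S)\le a$. Define
$$p=\frac1q\sum_{i\in T}v_i(S),\qquad v=\max_{j\notin T}v_j(T),\qquad \iota(w)=\frac{\mathcal I(T)}q,$$
with $v=0$ if $T$ is the whole pool. The numbers $p,v,w$ lie in $[0,1]$, and $p\le a/x$. On this interval, $\iota'\ge1/4$.

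**Information in the prefix.** By (G1), (G2) and concavity,
$$\mathcal I(T)\le\mathcal I(S\cup T)\le k\iota(1)+\sum_{i\in T}\iota(v_i(S))\le k\iota(1)+q\iota(p).$$
It follows that $w\le p+2k/q$.

**Unpurchased candidates.** Suppose the covariance error is at most $\delta$. Each raw purchase, when selected, had true variance at least $\frac{1-\delta}{1+\delta}v\ge v-2\delta$. Hence $v\le w+2\delta$.

Suppose instead that the information deficit is at most $\eta$ and some candidate is unpurchased. By (G1) and (G2),
$$\sum_{i\in T}\big[\mathcal I(T)-\mathcal I(T\setminus\{i\})\big]\le\mathcal I(T).$$
Some member of $T$ can therefore be removed at a loss of at most $\iota(w)$. Adding a candidate that attains $v$ then gains at least $\iota(v)$. So $\iota(v)-\iota(w)\le\eta$, and $v\le w+4\eta$.

In both cases,
$$v\le p+e+2k/q. \tag{5}$$

**Purchased candidates.** Let $C'$ be the covariance after observing $T$ and a fresh independent label for each member of $S$. The $T\times T$ block of $C_T-C'$ is positive semidefinite and has rank at most $k$. It is bounded by $(C_T)_{TT}\preceq I$, since the labels in $T$ estimate their own means with error covariance $I$. Its trace is therefore at most $k$.

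By (G1) and (G3), $C'_{ii}\le v_i(S)/(1+v_i(S))$ for $i\in T$. Concavity gives
$$\sum_{i\in T}v_i(T)\le\frac{qp}{1+p}+k. \tag{6}$$

Combining (5) and (6),
$$R(T)\le\varphi(x,p)+e+2k/q. \tag{7}$$
The function $\varphi$ increases in its second argument, so $\varphi(x,p)\le\Phi(x,a)$. The asymptotic statement follows because $\Phi(x,a)<b$ for each fixed $x>x_*(a,b)$. ∎

### A.4 Proof of Theorem 3: the sharp cost ratio

**Upper bound.** Take an accurate sequence, allowing its targets to vary. Pass to a subsequence on which $\rho/N$ tends to its limit superior, which we may assume is positive. Since $n_{\rm raw}\le N$, the balanced cost is bounded. On a further subsequence it equals a constant $k$. We have $k\ge1$, since $k=0$ gives $\rho=1$.

Let $S$ be the balanced prefix of length $k$. Let $T$ be the raw prefix of length $q=n_{\rm raw}-1$. Then
$$R(T)>\tau\ge R(S)\ge\frac1{k+2}.$$
Use the notation of Appendix A.3, and pass to a subsequence with $x\to\bar x>0$ and $p\to\bar p$. Equation (7) gives $\bar p\ge1/(k+2)>0$.

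For $j\notin T$, (G1) and (G4) give $v_j(S)\ge v_j(S\cup T)\ge v_j(T)/(1+kv)$. Thus
$$v_j(T)-v_j(S)\le\frac{kv^2}{1+kv}\le\frac{kv^2}{1+v}.$$
On $T$, equation (6) gives
$$\sum_{i\in T}\big[v_i(T)-v_i(S)\big]\le k-\frac{qp^2}{1+p}.$$
Sum over the pool, apply (5), and take limits in $R(T)-R(S)>0$. The result is
$$0\le\big[k(1-\bar x)-\bar x\big]\frac{\bar p^{\,2}}{1+\bar p}.$$
Hence $\bar x\le k/(k+1)$, and
$$\lim\frac\rho N=\frac{\bar x}{k+1}\le\frac{k}{(k+1)^2}\le\min\Big\{\frac14,\frac1{k+2}\Big\}.$$

For a fixed target, $1/(k+2)\le\tau$. Also, (G3) gives $\tau<R(T)\le1-x/2$. Therefore $\bar x/(k+1)\le1-\tau$.

**Lower bound for $\tau\le3/4$.** Apply Theorem 1 with $a=b=\tau$, $\varepsilon=1/4$ and $\delta,\eta\to0$. Here $x_*(\tau)\ge1/2$, so
$$\Gamma(\tau)\ge\frac{3/8}{1+2^{32}/\tau}\ge2^{-35}\tau .$$

**Lower bound for $\tau\ge3/4$.** We adapt the two-family example of Anonymous (2027). Fix $0<x<2(1-\tau)$ and a small $\sigma\in(0,1/2]$. Under $\Sigma$, give $\lceil xN\rceil$ private candidates the means $\sqrt{1-\zeta^2}\,z+\zeta h$. Give the remaining shared candidates the means $\sqrt{1-\sigma}\,\alpha+\sqrt\sigma\,z$. Obtain $\widetilde\Sigma$ by tilting $\alpha$ by $3\zeta$.

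Under $\widetilde\Sigma$, a shared candidate has variance at most $1-2\zeta^2$ after history. An unpurchased private candidate always retains at least $1-\zeta^2$. Raw acquisition therefore buys all private candidates first.

The same comparison shows that exchanging a shared member of any set for an unused private candidate increases $\widetilde{\mathcal I}$. Each family is exchangeable, so all raw prefixes maximize $\widetilde{\mathcal I}$. By Lemma 2, taking $N\to\infty$ and $\zeta\to0$ gives an accurate sequence.

After all private purchases, the true risk tends to $1-x/2>\tau$. Balanced acquisition starts with a shared candidate, since these alone have true variance one. Its risk after that purchase is at most
$$x+(1-x)\Big(1-\frac{(1-\sigma)^2}{2}\Big)+\frac1N .$$
This is below $\tau$ for small $\sigma$ and large $N$, because $(1+x)/2<3/2-\tau\le\tau$. Thus $\rho(\tau)>xN/2$. Letting $x$ increase to $2(1-\tau)$ gives $\Gamma(\tau)\ge1-\tau$. ∎
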